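# Termination of Clustering via LP-based Stabilities Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stopping behavior, in exact arithmetic, of the clustering algorithm of Komodakis, Paragios and Tziritas. We prove that its margins can simulate a universal counter machine. As a result, it is undecidable whether the algorithm terminates, and no computable function of the input length bounds the length of its terminating runs. This holds for a fixed number of objects, with rational Euclidean distances and a common penalty. The simulation uses tied distances, but non-termination does not need them. We exhibit an open set of asymmetric instances with 132 objects on which the algorithm never selects a center and its dual objective converges to a non-optimal value. Finally, a positive tolerance in the selection test restores termination on every instance.

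## 1 Introduction

Center-based clustering is usually carried out by iterative methods, and a basic question about such a method is how long it runs. K-means can be exponentially slow [2], although it must stop because there are finitely many partitions. Affinity propagation [3] works with real-valued messages and may oscillate.

Komodakis, Paragios and Tziritas [1] proposed an alternative with an appealing monotonicity property. Their algorithm improves a dual LP solution until some object acquires a nonnegative *margin*, and then makes that object a center. They prove that the dual objective strictly increases, report very short runs, and present guaranteed convergence as a main advantage over affinity propagation. They give no iteration bound. It is natural to ask whether their guarantee can be strengthened to a polynomial bound, or at least an exponential one.

We show that in exact arithmetic no such strengthening exists. The algorithm need not terminate, and the runs that do terminate obey no computable bound. Indeed, termination is undecidable, even for a fixed number of objects with Euclidean distances and a common penalty. The reason is that the dual objective sees only the smallest pseudo-distance of each object, whereas the margins also see the second smallest. We make the smallest ones follow a fixed schedule and run a universal computation in the second smallest ones.

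This construction relies on exact ties, so one might hope that perturbing the input would ensure termination. A second construction rules this out for general, asymmetric distances. There the algorithm is attracted to a regime in which all margins stay negative forever. Neither result contradicts the ascent theorem of [1]: the dual values do converge, but the stopping rule is never met.

## 2 Computing via margins

An instance is a matrix $\mathbf d$ on a set $\mathcal V$ of $n$ objects. Its off-diagonal entries are distances, and $d_{qq}$ is the penalty for making $q$ a center. The algorithm of [1] maintains a set $\mathcal Q$ of centers and a matrix $\mathbf h$. For $q\notin\mathcal Q$, column $q$ of $\mathbf h$ has the same sum as column $q$ of $\mathbf d$, with $h_{pq}\ge d_{pq}$ for $p\neq q$ and equality for $p\in\mathcal Q$. Write

$$h_p=\min_q h_{pq},\qquad m_{pq}=\min_{r\ne q}h_{pr},\qquad D(\mathbf h)=\sum_p h_p .$$

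We count the next-to-minimum entry of a row with multiplicity. In the margin $\Delta_q$ of [1, Eq. (16)], row $q$ then contributes $m_{qq}-h_{qq}$, and every other row $p\notin \mathcal Q$ contributes $\max(m_{pq},d_{pq})-h_{pq}$. Hence the *slack* $\sigma_q=-\Delta_q$ is

$$\sigma_q=d_{qq}-m_{qq}-\sum_{p\notin\mathcal Q\cup\{q\}}(m_{pq}-d_{pq})_+ . \tag{1}$$

A row $p\notin\mathcal Q$ is *served* if its minimum is attained at a center. For $p,q\notin\mathcal Q$, call $q$ a *member* of row $p$ if $q=p$, or if $p$ is unserved and $d_{pq}\le h_p$. Let $N_q$ count the rows having $q$ as a member, and call $s_q=\sigma_q/N_q$ the *value* of $q$.

The algorithm starts from $\mathbf h=\mathbf d$ and $\mathcal Q=\emptyset$, and repeats the following.

- **DISTRIBUTE.** If all slacks are positive, update all entries with $p,q\notin\mathcal Q$ simultaneously. Set $h_{pq}=m_{pq}+s_q$ for members and $h_{pq}=\max(h_p,d_{pq})$ otherwise. Exit if $D(\mathbf h)$ has not changed.
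- **PROJECT.** Otherwise, add an object $\tau$ of minimum slack to $\mathcal Q$. For each $p\notin\mathcal Q$, add $h_{\tau p}-d_{\tau p}$ to $h_{pp}$, and then set $h_{\tau p}=d_{\tau p}$ and $h_{p\tau}=d_{p\tau}$.

A served row stays served under both operations, and DISTRIBUTE leaves its minimum unchanged. So once all rows are served, the algorithm exits at its next DISTRIBUTE.

By Minsky's theorem [4], there is a two-counter machine $\mathcal M$ for which it is undecidable, given $k$, whether $\mathcal M$ halts from the counter values $(k,0)$. Fix such a machine.

**Theorem 1.** *There are constants $n$, $R>1$ and $c>0$, and a computable sequence of rational instances $\mathbf d^{(k)}$ on $n$ objects, with Euclidean distances and a common positive penalty, such that the following holds in exact arithmetic.*

1. *If $\mathcal M$ halts on $k$, the algorithm selects at least one center and exits.*
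2. *Otherwise it runs forever with $\mathcal Q=\emptyset$, and its $(t+1)$-st DISTRIBUTE raises $D(\mathbf h)$ by exactly $cR^{-t}$ for every $t\ge1$.*

*Consequently, termination on such instances is undecidable, and no computable function of the input length bounds the number of iterations of the terminating runs.*

The rest of this section gives the construction. Proofs are in the Appendix.

### 2.1 Gaps and min-networks

Call a DISTRIBUTE step *quiet* if $\mathcal Q=\emptyset$ and, both before and after it, every row has two member entries strictly below all its non-member distances. Memberships do not change in a quiet step. For a member $q$ of row $p$, define

- its *gap* $g_{pq}=m_{pq}-h_p$,
- its *offer* $v_{pq}=s_q+g_{pq}$,
- its *drain* $b_{pq}-g_{pq}$, where $b_{pq}$ is the least offer of the other members.

The new entry is $h_p+v_{pq}$, so the drain is the change in $m_{pq}$. By (1), a quiet step therefore acts as follows:

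$$h_p'=h_p+\min_r v_{pr},\qquad g_{pq}'=b_{pq}-\min_r v_{pr},\qquad s_q'=s_q-\frac1{N_q}\sum_{p\ni q}(b_{pq}-g_{pq}). \tag{2}$$

Suppose that $q$ makes the lowest offer in a row. The minimum of the other offers is then drained from $q$, although it has no effect on $h_p'$. This suggests a model of computation. A *min-network* has finitely many neurons and rational weights $w_{iJ}\ge0$, indexed by a neuron $i$ and a nonempty set $J$ of neurons. It evolves by

$$z_i(t+1)=-\sum_J w_{iJ}\,z_J(t),\qquad\text{where } z_J=\min_{l\in J}z_l . \tag{3}$$

**Lemma 2.** *There are a min-network, a neuron $o$, a rational $\zeta\in(0,1]$, and rational initial states computable from $k$, with the following properties. Always $|z_i(t)|\le1$ and $z_o(t)\in\{0,-\zeta\}$. Also $z_o(0)=0$, and $z_o(t)=-\zeta$ for some $t$ if and only if $\mathcal M$ halts on $k$.*

### 2.2 The simulating system

We first describe an abstract family of rows, each a set of *nodes*, that evolves by (2). Set

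$$\alpha_i=\sum_J w_{iJ},\qquad \beta_i=2\cdot\mathbf 1[i=o]+2\sum_l\sum_{J\ni i}w_{lJ},$$

and fix an integer $R\ge 8+\max_i(\alpha_i+\beta_i)$. Define

$$\varepsilon=R^{-2},\qquad x=\frac{\zeta}{20R^3},\qquad G=\frac{1+x(R-2+x)}{1-x},$$

$$N_A=R(R-2+x),\qquad N_C=\frac R2\Big(2+(2-x)G+(R-1)\varepsilon\Big).$$

Then $1<G\le2$ and $2R\le N_C\le4R$.

The nodes form disjoint pairs $A_j$, $C$ and $B_{i,j}$, where $i$ is a neuron and $j\in\{0,1\}$ is a *phase*. The pairs $A_0,A_1,C$ act as a clock, and the pairs $B_{i,0},B_{i,1}$ take turns storing $z_i$.

Each row consists of whole pairs, its *paired members*, and possibly one further node, its *receiver*. A row of weight $w$ is present in $Mw$ copies, for a large integer $M$ fixed later. Lines of the table that mention $j$ are included for both phases.

| Row | Receiver | Paired members | Weight |
|---|---|---|---|
| ground | none | $A_0,A_1,C$ | $G$ |
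| solo, phase $j$ | none | $A_j$ | $N_A-1-G$ |
| top | none | $C$ | $N_C-6-G$ |
| pulse, phase $j$, for each $a\in A_j$ | $a$ | $C$ | $1$ |
| relay, phase $j$, for each $i$, $J$ and $b\in B_{i,j}$ | $b$ | $B_{l,1-j}$ for $l\in J$ | $w_{iJ}$ |
| relay, phase $j$, with $J=\{o\}$, for each $q\in C$ | $q$ | $B_{o,1-j}$ | $1$ |

We now insert the $B$-pairs as paired members into some of these rows.

1. All $B$-pairs join one common set of ground rows, of weight $1/(2-x)$. These rows contain every node, and we call them *universal*.
2. The pair $B_{i,j}$ joins pulses of phase $j$ of weight $1+\varepsilon(\alpha_i+1)$, and pulses of the other phase of weight $1-R\varepsilon(\alpha_i+1)$. Both weights lie in $[0,9/8]$. We split each equally between the two receivers, and keep a quarter of each receiver's pulses free of all $B$-pairs.
3. The pair $B_{i,j}$ joins enough top rows to bring the total weight at each of its nodes to $R$.

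The last step is possible because the weight so far is at most $4+\alpha_i+\beta_i\le R$, while the top rows have weight at least $2R-8\ge R$. The total weights at nodes of type $A$, $B$ and $C$ are thus $N_A$, $R$ and $N_C$.

**The intended state.** For $t\ge1$, let $\Sigma_t$ be the following state. All quantities are in units of $R^{-t}$, and congruences are modulo 2.

| | $t\equiv j$ | $t\not\equiv j$ |
|---|---|---|
| value in $A_j$ | $1$ | $x$ |
| value in $C$ | $2$ | $2$ |
| value in $B_{i,j}$ | $2$ | $2+\varepsilon(1+z_i(t))$ |
| receiver's gap in a pulse of phase $j$ | $0$ | $R$ |
| receiver's gap in a relay of phase $j$ | $0$ | $R\varepsilon(1+z_J(t-1))$ |

All other gaps are zero. Let $t^*$ be the first time at which $z_o=-\zeta$, with $t^*=\infty$ if there is none.

**Lemma 3.** *Start (2) from $\Sigma_1$. The state at each time $t\le t^*$ is $\Sigma_t$, and the step from it raises $\sum_p h_p$ by $cR^{-t}$, where $c>0$ is independent of $t$ and $k$. At each time $t\le t^*+1$, all values are positive and $b_{pq}\le3R^{-t}$. If $t^*<\infty$, some value is negative at time $t^*+2$.*

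### 2.3 From the system to distances

We must now reach $\Sigma_1$ from the prescribed start $\mathbf h=\mathbf d$, in an instance where every node is also a row. We allow negative distances for the moment, and remove them in the proof of Theorem 1.

Create one object per row, and let $n$ be their number. Identify each node with a different universal row. Reserve for each node one more universal row, its *tuner*. Call all remaining rows *ordinary*. Since $n$ is proportional to $M$, we can fix $M$, independently of $k$, so that all multiplicities are integers, at least $M/4$ universal rows are ordinary, and

$$Mx/R\ge5,\qquad M^2x/(4R)\ge3n. \tag{4}$$

**Loading the first state.** Let $s_q$ be the value of node $q$ in $\Sigma_1$, and let $g_p\in[0,1]$ be the receiver's gap in row $p$, both in actual units. Put $g_p=0$ if there is no receiver. Let $P_q$ be the set of non-tuner rows in which $q$ is a paired member, and let $n_q=|P_q|\ge1$. Define

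$$\Gamma_q=N_qs_q+\sum_{p\text{ with receiver }q}g_p-\sum_{p\in P_q}g_p ,$$

and consider the equations

$$(n_q+1)\,\xi_q=\Gamma_q+\sum_{p\in P_q}\mu_p,\qquad \mu_p=\min\{\xi_r: r\text{ is a paired member of }p\}. \tag{5}$$

**Lemma 4.** *System (5) has a unique solution. It is rational, computable and constant on each pair, and $\xi_{\min}\ge Mx/R$.*

Put $L=2+\max_q(n_q+1)\xi_q$ and $\eta_q=3+L-(n_q+1)\xi_q>0$. Give every object penalty $3$, and use the following symmetric distances.

| Objects | Distance |
|---|---|
| two nodes | $-L$ |
| ordinary $p$ and a paired member of $p$ | $g_p-\mu_p$ |
| ordinary $p$ and its receiver | $0$ |
| node $q$ and its own tuner | $-\eta_q$ |
| a node and any other tuner | $0$ |
| all other cases | $2$ |

From now on, time counts completed DISTRIBUTE operations.

**Lemma 5.** *On this instance the nodes are in state $\Sigma_1$ at time 1. The algorithm then follows the system of Section 2.2, with $\mathcal Q=\emptyset$, until time $t^*+2$. If $t^*<\infty$, it selects a node at that time.*

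**Shutting down.** Selecting a center destroys the simulation, so we must also ensure that no other infinite run begins. The universal rows take care of this, by releasing a large amount of slack.

**Lemma 6.** *If $t^*<\infty$, the first PROJECT is followed by a DISTRIBUTE after which every row outside $\mathcal Q$ is served.*

The simulation depends on the exact comparison of slacks with zero. Relaxing this comparison gives a bound for all instances.

**Proposition 7.** *Let $\theta>0$ and $\Lambda=\max d_{pq}-\min d_{pq}$. If a center is selected whenever the minimum slack is at most $\theta$, the algorithm exits after $O(n^2(1+\Lambda/\theta))$ operations.*

## 3 Related work

The objective of [1] is an instance of uncapacitated facility location, where dual ascent has a long history [5]. Dokka, Letchford and Mansoor [6] describe anomalies of dual-based heuristics, but these concern solution quality. Sharing slack equally among incident rows also appears in the covering algorithm of Khuller, Vishkin and Young [7], which uses a tolerance and has no second-minimum term. Voráček and Werner [8] prove convergence to a fixed point, and an iteration bound inversely proportional to the tolerance, for several convex message-passing methods. Proposition 7 is an elementary bound of that kind.

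The closest lower bounds we know for a clustering method concern K-means. It can take exponentially many iterations [2], and predicting its output is PSPACE-complete [9]. Online gradient descent can likewise encode polynomial-space computation [10], and replicator dynamics in matrix games are Turing complete [11]. Our reduction follows this tradition of programming an existing method through its input. We know of no earlier published iteration lower bound for the algorithm of [1].

The universality of piecewise-linear maps and networks is classical [12], [13], and Lemma 2 is a routine adaptation of that idea. Our contribution is to realize such a network inside the fixed update rule of [1], from its prescribed initialization, while all margins remain negative.

## 4 A robust example

We next show that non-termination can survive every sufficiently small perturbation of the input. Here we use the full generality of [1], with asymmetric distances and unequal penalties.

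**Theorem 8.** *There is a nonempty open set of positive $132\times132$ matrices on which the algorithm, in exact arithmetic, runs forever without selecting a center. On each of them, $D(\mathbf h)$ converges to a value strictly below the LP optimum.*

There are three nodes $a_1,a_2,a_3$, and thirty further nodes called *caps*. A row of type $(i,j)$ contains $a_i$, $a_j$ and some caps:

- Each of the types $(1,2),(2,1)$ has six rows, which contain all caps.
- Each of the types $(1,3),(3,1),(2,3),(3,2)$ has thirty rows, the $l$-th of which contains only the $l$-th cap.

These 132 rows are the objects. Identify each node with a different row containing it, using a row of type $(\cdot,i)$ for $a_i$. The other 99 objects are *idle* and have penalty $10^6$.

Let $\bar u=(4,4,1)$. In a row $p$ of type $(i,j)$, put $a_i$ at distance $32+\bar u_i$. Put the remaining nodes of the row and enough idle objects, excluding $p$ itself, at the distances $1,\dots,32$. Use one object per distance, with an idle one at $32$. All other distances are $1000$. The penalties of the nodes are fixed in the proof.

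After an initial phase, $a_i$ and $a_j$ take turns raising the minimum of this row. The values of the three $a$-nodes then obey a linear recurrence whose dominant solution, $(3/4)^t\bar u$, is positive. Every row minimum is attained uniquely, so no convention about ties is involved.

## 5 Conclusions

In exact arithmetic, the convergence guarantee of [1] cannot be turned into a computable iteration bound, even for terminating runs on a fixed number of Euclidean points. For general distances, small perturbations do not ensure termination either, whereas a tolerance in the selection test does. These are worst-case results and are compatible with the short runs observed in [1]. Our Euclidean instances have many ties and a large, though fixed, dimension. We leave open whether the algorithm terminates on generic points in the plane.

## Appendix

**Proof of Lemma 2.** Assume that the halting state of $\mathcal M$ repeats forever and is not the start state. Encode a configuration by the constant $1$, one indicator bit per state, and the number $y=2^{-r}$ for each counter with content $r$.

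The zero test of a counter is the bit $(2y-1)_+$. The product of a bit $e$ with a number $y\in[0,1]$ is $(e+y-1)_+$. We can therefore compute an indicator $e$ for each transition, and then the products $ey$. The new state bits are sums of these indicators. Each new counter code is a sum of the products $ey$ with coefficients in $\{\frac12,1,2\}$. So one machine step is a fixed composition of rational linear maps and coordinatewise positive parts. All intermediate numbers are bounded independently of $k$ and of time.

Store each number $y$ in two neurons, holding $y$ and $-y$. A linear map takes one step of (3), since either sign of each input is available. A neuron without inputs supplies $0$. A positive part takes two steps. The first computes $y_+=-\min(-y,0)$ and a copy of $-y$. The second computes $y_+$ from that copy, and $-y_+$ from the first result.

Arrange these layers in a cycle. Start with the initial configuration in the first layer and zeros elsewhere. A zero layer produces a zero layer, so one machine step is executed per revolution. Let $o$ hold the negated halting bit in the first layer. Since (3) is positively homogeneous, multiplying the initial state by a small rational $\zeta$ gives $|z_i(t)|\le 1$. ∎

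**Proof of Lemma 3.** Suppose that the state is $\Sigma_t$ with $t\le t^*$, and work in units of $R^{-t}$. Results must be multiplied by $R$ to obtain the units of time $t+1$. All $B$-values are at least $2$. Comparing offers gives these drains in a row of phase $j$:

| Row and member | $t\equiv j$ | $t\not\equiv j$ |
|---|---|---|
| solo | $1$ | $x$ |
| pulse, paired member | $1$ | $2$ |
| pulse, receiver | $2$ | $2-R$ |
| relay, paired member | $2$ | $2$ |
| relay, receiver | $2+\varepsilon(1+z_J(t))$ | $2-R\varepsilon(1+z_J(t-1))$ |

Ground rows always drain $x$, and top rows always drain $2$. Indeed, in a pulse or relay with $t\equiv j$ the receiver makes a lowest offer, and in every other case a whole pair does. This also shows that the new gaps are those of $\Sigma_{t+1}$.

Each row minimum rises by the drain of its paired members. The two phases have equal weights, so the total rise is a constant $c$.

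*Values in $A_j$.* If $t\equiv j$, the weighted drain is
$$2+xG+(N_A-1-G)=N_A-x(R-2+x)=N_A(1-x/R),$$
so the new value is $x$. Otherwise the weighted drain is $2-R+x(N_A-1)=N_A(x-1/R)$, so the new value is $1$.

For the other nodes, let $\Phi$ be the weighted sum of the quantities $2-\text{drain}$. A node of value $s$ and total weight $N$ gets the new value $R(s-2)+R\Phi/N$.

*Values in $B_{i,j}$.* Here $N=R$. Universal rows contribute $1$ to $\Phi$. Top rows and paired memberships in relays contribute $0$. If $t\equiv j$, then by (3) the new value is
$$1+\big(1+\varepsilon(\alpha_i+1)\big)-\varepsilon\alpha_i+\varepsilon z_i(t+1)=2+\varepsilon(1+z_i(t+1)).$$
Otherwise it is
$$R\varepsilon(1+z_i(t))+1+\big(1-R\varepsilon(\alpha_i+1)\big)+R\varepsilon(\alpha_i-z_i(t))=2 .$$

*Values in $C$.* Since $z_o(t-1)=0$,
$$\Phi=2+(2-x)G-\varepsilon(1+z_o(t))+R\varepsilon=2N_C/R-\varepsilon z_o(t).$$
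The new value is $2$ if $t<t^*$. If $t=t^*$, it is $2+\delta$, where $\delta=R\varepsilon\zeta/N_C\in[\varepsilon\zeta/4,\,1]$.

This completes the induction. It also shows that the state at time $t^*+1$ differs from $\Sigma_{t^*+1}$ only in the values of $C$. Up to that time all values are positive, and each row contains a pair offering at most $3$. Hence $b_{pq}\le3$.

Finally, consider $a\in A_j$ at time $t^*+1\equiv j$. Its ground and solo drains are as before. Its pulses drain at least $2$, and the quarter without $B$-pairs drains $2+\delta$. As $N_A\le R^2$, its new value is at most
$$x-\frac{R\delta}{4N_A}\le x-\frac{\zeta}{16R^3}<0. \qquad ∎$$

**Proof of Lemma 4.** After division by $n_q+1$, the right side of (5) is a contraction in the maximum norm. It therefore has a unique fixed point. Fixing a minimizer for each $\mu_p$ gives a nonsingular rational linear system, so the fixed point is rational and can be found by trying all choices. The two nodes of a pair have the same $P_q$ and $\Gamma_q$, and hence the same $\xi_q$.

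If $q$ minimizes $\xi$, then $\mu_p=\xi_q$ for all $p\in P_q$, so $\xi_{\min}=\Gamma_q$. From $\Sigma_1$, the quantity $R\Gamma_q/M$ is at least

- $N_Ax$ for type $A$,
- $2N_C-2R$ for type $C$,
- $2R-\frac98R-2R\varepsilon\beta_i\ge\frac78R-2$ for type $B$.

Each of these is at least $x$. ∎

**Proof of Lemma 5.** Define the *level* $\ell_p$ to be $-L+\xi_{\min}$ if $p$ is a node, and $0$ otherwise. Every object $q\ne p$ that is not a prescribed member of row $p$ satisfies
$$d_{pq}\ge\ell_p+2. \tag{6}$$
For non-node rows this is immediate. For node rows it follows from $L\ge2\max\xi+2$, from $-\eta_p\ge-L-3+2\xi_{\min}$, and from $\xi_{\min}\ge5$.

As long as $h_p\le\ell_p+1$ in all rows, a non-node $q$ is therefore a member only of its own row. Its slack is $3-h_q>0$, and its diagonal entry remains $3$. It is never selected, and this entry will never be among the two smallest in its row.

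At time 0, a node $q$ is a member exactly of the rows in $P_q$ and of its own tuner. In (1) we have $m_{qq}=-L$, and the only nonzero summand is $\eta_q$, from that tuner. Hence $\sigma_q=(n_q+1)\xi_q$, and the value of $q$ is $\xi_q$. The first DISTRIBUTE produces the following entries.

- In a node row, each node $q$ has entry $-L+\xi_q$.
- In an ordinary row $p$, each paired member $q$ has entry $g_p-\mu_p+\xi_q$, and the receiver has entry $0$.
- In the tuner of $q$, the node $q$ has entry $\xi_q$, and the other nodes have entry $0$.

Since $\xi$ is constant on pairs, we now have $h_p=\ell_p$, with the prescribed memberships and the gaps of $\Sigma_1$. By (1) and (5), the new slack of a node $q$ is
$$(n_q+1)\xi_q-\sum_{p\in P_q}(\mu_p-g_p)-\sum_{p\text{ with receiver }q}g_p=N_qs_q .$$
So the state is $\Sigma_1$.

At time 1 the two smallest entries of row $p$ lie in $[\ell_p,\ell_p+1]$. By induction and Lemma 3 they remain there through time $t^*+2$, because $3\sum_{t\ge1}R^{-t}<1$. By (6), all these steps are quiet. The dual objective increases in each of them, as it does in the first step, so the algorithm does not exit. Lemma 3 now gives the remaining claims. ∎

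**Proof of Lemma 6.** Let $\tau$ be the selected node. Since time 1, each $m_{pq}$ has grown by at most $1$, so every node has slack at least $-n$.

PROJECT increases no $m_{pq}$. In a non-node row it can only lower an entry, and in a node row it sets $h_{p\tau}=-L$. By (1), no slack decreases.

Now take an ordinary universal row $p$ and a node $q\neq\tau$. Here $d_{pq}=d_{p\tau}=-\xi_{\min}$, so the term $(m_{pq}-d_{pq})_+$ falls from at least $\xi_{\min}$ to $0$. By (4) and Lemma 4, the new slack of $q$ is at least $M\xi_{\min}/4-n\ge2n$. All slacks are therefore positive, and every remaining node has value at least $2$. The next operation is DISTRIBUTE.

The rows that had $\tau$ as a member, including all node rows, are already served. Any other row has $0\le h_p\le1$ and $h_{p\tau}=2$. DISTRIBUTE makes all its entries at least $2$, so it becomes served. ∎

**Proof of Theorem 1.** Lemmas 2–6 give both assertions for the instance of Section 2.3. Add a large integer $K$ to all entries of $\mathbf d$, including the penalties. This adds $K$ to all entries of $\mathbf h$ throughout the run, and changes no slack or decision.

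Fix an object $r$. Consider the matrix with entries $(d_{rp}^2+d_{rq}^2-d_{pq}^2)/2$ for $p,q\ne r$, where self-distances are read as zero. It equals $\frac{K^2}{2}(I+\mathbf 1\mathbf 1^{\top})+O(K)$, so it is positive definite for a computable choice of $K$. It is then the Gram matrix of points in $\mathbb R^{n-1}$ which, together with the origin, realize the distances.

A decision procedure for termination would now decide whether $\mathcal M$ halts on $k$. So would a computable bound on terminating runs, since the algorithm can be simulated in rational arithmetic. ∎

**Proof of Proposition 7.** No entry ever falls below $\min d_{pq}$, and $h_p\le h_{pp}\le d_{pp}$ for $p\notin\mathcal Q$. So $h_p$ stays in an interval of length $\Lambda$.

In each DISTRIBUTE all values exceed $\theta/n$. The minimum of an unserved row therefore rises by at least $\theta/n$, or rises to one of that row's distances. Between two selections this can happen at most $n+n\Lambda/\theta$ times per row. Served rows stay served, so by then all rows are served and the next DISTRIBUTE exits. There are at most $n$ selections. ∎

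**Proof of Theorem 8.** *Initial phase.* Suppose that all penalties, and all values so far, exceed $99$. Before the $r$-th DISTRIBUTE, for $r\le32$, the two smallest entries of each row are then its $r$-th and $(r+1)$-st smallest off-diagonal distances. This is because the diagonal entry and the entries of earlier members exceed $99$.

In this phase the numbers $m_{pq}$ and $N_q$ are thus nondecreasing in $r$ and independent of the penalties. Use (1) to choose the node penalties so that, just before the 32nd DISTRIBUTE, every cap has value $100$ and the nodes $a_1,a_2,a_3$ have values $103.5$, $103.5$ and $104.5$. Their penalties and earlier values are at least as large. Idle objects have value above $1000$ whenever all $m_{pq}\le200$. The supposition therefore holds by induction.

Call this moment time 0. Let $\gamma_p(t)$ be the least value of a cap in row $p$. For $t\ge1$, let $u(t)$ be the vector of values of $a_1,a_2,a_3$, and set $u(0)=\bar u$ by convention. Define

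$$P=\begin{pmatrix}0&1/6&5/6\\1/6&0&5/6\\1/2&1/2&0\end{pmatrix},\qquad \kappa(u)=\frac{7u_1+7u_2+2u_3}{16}.$$

Then $P\bar u=(\frac32,\frac32,4)$ and $\kappa(\bar u)=\frac{29}8$.

The step at time 0 raises the minimum of each row of type $(i,j)$ by $\bar u_i$. It makes $a_i$ a member, with gap $100-\bar u_i$. Each cap loses $\kappa(\bar u)$ in value. The number of rows having $a_i$ as a member doubles. If its old value was $100+\omega_i$, then (1) gives the new value $\frac12(\omega_i-(P\bar u)_i+\bar u_i)$. Hence $u(1)=\frac34\bar u$.

*Alternation.* Suppose that at time $t$ one of the two $a$-nodes of row $p$, say $a_i$, has gap $\gamma_p(t-1)-u_i(t-1)$. Suppose also that all caps have just lost $\kappa(u(t-1))$. Assume that, for all $p$ and $l$,

$$0<u_l(t)<5,\quad 80<\gamma_p(t)<101,\quad h_p<50,\quad \kappa(u(t-1))+u_l(t)-u_l(t-1)>0. \tag{7}$$

The last condition says that $a_i$ offers more than $\gamma_p(t)$. So the other node $a_j$ makes the lowest offer, $u_j(t)$, and a cap makes the second lowest. The step is quiet, and $a_j$ gets the gap $\gamma_p(t)-u_j(t)$. Averaging over the sixteen rows of a cap shows that it loses $\kappa(u(t))$. The pattern thus repeats with the roles exchanged.

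Match each row with a row of the reversed type having the same caps. The two drains of $a_i$ in these rows add up to $\gamma_p(t)+u_j(t)-\gamma_p(t-1)+u_i(t-1)$. By (2),

$$u(t+1)=u(t)-\tfrac12\Big(Pu(t)+u(t-1)-\kappa(u(t-1))\,\mathbf 1\Big). \tag{8}$$

Substitution shows that $u(t)=(3/4)^t\bar u$ solves (8). Along this solution each cap loses $14.5$ in total, and each $h_p$ stays below $48$. The last expression in (7) equals $(3/4)^{t-1}(29/8-\bar u_l/4)>0$. So (7) holds forever.

*Perturbation.* The line spanned by $\mathbf 1$ is invariant under (8), with characteristic roots $0$ and $\frac12$. On the quotient by this line, $P$ has eigenvalues $-\frac16$ and $-\frac56$. These give the characteristic polynomials
$$\lambda^2-\tfrac{13}{12}\lambda+\tfrac12\qquad\text{and}\qquad \lambda^2-\tfrac{17}{12}\lambda+\tfrac12=(\lambda-\tfrac34)(\lambda-\tfrac23).$$
The roots of the first have modulus $2^{-1/2}<\frac34$. Thus $\frac34$ is a simple, strictly dominant root. A small change in $(u(1),u(2))$ therefore changes $(4/3)^tu(t)$ by a small amount, uniformly in $t$.

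Now perturb all entries of $\mathbf d$ slightly. The 33 smallest distances in each row are distinct, so members join in the same order and at the same steps. The state through time 2 thus varies continuously, and the strict comparisons of offers at time 1 are preserved. From time 2 on, the alternation argument applies as written. By the uniform estimate, (7) holds forever. All slacks remain positive and $D(\mathbf h)$ increases at every step, so the algorithm neither selects a center nor exits.

*Non-optimality.* At each time $t\ge1$, every object $q$ satisfies
$$d_{qq}-h_q-\sum_{p\ne q}(h_p-d_{pq})_+=\sigma_q+\sum_{p\ni q}g_{pq}>132 .$$
Indeed, caps and idle objects have slack above $1000$, and each $a_i$ holds at least 36 gaps larger than $70$. Put $\tilde h_{pq}=\max(h_p+1,d_{pq})$ for $p\ne q$, and choose $\tilde h_{qq}$ to preserve the column sums. The displayed inequality gives $\tilde h_{qq}\ge h_q+1$. So $\tilde{\mathbf h}$ is dual feasible and $D(\tilde{\mathbf h})\ge D(\mathbf h)+132$. The increasing sequence $D(\mathbf h)$ therefore converges to a value at least $132$ below the LP optimum. ∎
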